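# The price of link-local control for consensus on dense networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterate averaging makes consensus algorithms asymptotically efficient, but the average is a computed quantity and not the state of the network. This paper asks how accurate the state itself can be kept when each link chooses its flow from its own noisy measurements. We consider connected graphs with $r$ nodes, minimum degree at least $\delta r$ and spectral gap $\lambda$, with independent Gaussian link noise. Accuracy is measured by the sub-Gaussian constant of the scaled node errors. The centralized optimum has order $1+1/\lambda$. Over all link-local controllers, including nonlinear and randomized ones with unlimited memory, we show that the optimum has order
$$\frac1\lambda+\frac{\ln r}{\ln(2+\lambda\ln r)},$$
up to factors depending only on $\delta$. Thus the loss due to locality is unbounded. Its largest order, $\ln r/\ln\ln r$, occurs for two cliques joined by a perfect matching. On that graph, the same order is also optimal for the total mean-square error of linear controllers.

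**Keywords:** Stochastic approximation; Consensus; Decentralized control; Cramér–Rao bound; Relative entropy

## 1 Introduction

This paper studies consensus in networks whose links transport a conserved quantity, such as workload, charge or spacing between vehicles. Each link measures the difference between its endpoints, with noise, and moves some of the quantity from one endpoint to the other. For this model, Yin, Wang, Sun, Casbeer, Holsapple and Kingston [1] showed that Polyak–Ruppert averaging [2] attains the Cramér–Rao bound.

**The state and its average.** The efficient sequence in [1] is the running average $\bar x_n$. The processors or vehicles occupy the state $x_n$, whose mean-square error has the larger order $n^{-\gamma}$ under the stepsize $n^{-\gamma}$, $\gamma<1$. The links can move the state to its average at any one prescribed time. A matrix stepsize keeps the state efficient at all times, but it requires links to use distant measurements. This leaves a natural question. Can the links, each using only its own measurements, keep the state within a constant factor of the Cramér–Rao bound at all large times?

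The question is delicate because links can communicate through the plant, as in Witsenhausen's example [3]. A link that perturbs its flow is heard by all adjacent links. Dense networks therefore look like the easiest case. We show that even there the answer is negative for controllers with sub-Gaussian errors. We also find the optimal order for every dense graph.

The centralized limit is given by effective resistances [4]. Constant link weights were optimized in [5], and rates for vanishing gains under persistent errors were recently studied in [6]. The limitations of local feedback in [7, 8] concern linear controllers on lattices under persistent disturbances. Signalling through the plant is developed in [9], and lower bounds valid for nonlinear strategies are known for problems with two controllers [10, 11]. To our knowledge, an unbounded loss for nonlinear link-local consensus has not been proved before.

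Our upper bound uses a flow that is repeatedly doubled and corrected, an idea related to the feedback code of Schalkwijk and Kailath [12]. Our lower bound adapts Lacker's entropy hierarchy for propagation of chaos [13] and its percolation form due to Lacker, Yeung and Zhou [14]. Two features need separate treatment here. The interactions are chosen by an arbitrary controller, and adjacent nodes share the data of their common link.

Section 2 gives the model and the algorithm. Section 3 proves the lower bounds and identifies the price of locality. Examples appear in Section 4, and Section 5 records what remains open.

## 2 Formulation and algorithms

### 2.1 Networked observation and control

Orient the links of a simple graph arbitrarily. Let $H$ be the link–node incidence matrix and $L=H'H$ the Laplacian. Write $L^+$ for its pseudoinverse and $\lambda$ for its smallest positive eigenvalue. The measurements $y_n$ and flows $v_n$ obey
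$$y_n=Hx_n+\xi_n,\qquad x_{n+1}=x_n-H'v_n,\qquad n\ge1. \tag{1}$$
The node average $\beta$ is conserved, and the consensus error is $e_n=x_n-\beta\mathbb 1$.

**A0)** The graph is connected, has $r\ge16$ nodes, and has minimum degree at least $\delta r$, where $\delta>0$.

**A1)** The vectors $\xi_n$ are independent with law $N(0,I)$.

Throughout, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. Note that $r^{-2}\le\lambda\le r$.

A controller is *link-local* if the flow $v_n^a$ on each link $a$ is a measurable function of $y_1^a,\dots,y_n^a$ and a random seed shared by all links. The seed is independent of the noise and the initial state. These functions may depend on $n$ and on the whole graph. As in the control law of [1], links see noisy differences and have no exact reading of node states. The controller is *linear* if the functions are linear with deterministic coefficients.

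A controller *attains* $J$ if there is an $n_0$ such that, for all $n\ge n_0$ and all initial states,
$$\frac1r\sum_{i=1}^r E\exp\Big(\frac{rn\,(e_n^i)^2}{J}\Big)\le2. \tag{2}$$
Let $J_*$ be the infimum of the values attained by link-local controllers.

Condition (2) says that the scaled error at a random node is sub-Gaussian. By Jensen's inequality it implies $nE|e_n|^2\le J$. Conversely, it holds when the node errors are centered Gaussian with variances at most $J/(4rn)$.

**Lemma 1** Under A0), the nodes can be partitioned into sets $V_1,\dots,V_p$, each of size greater than $\delta r/2$ and each inducing a graph with spectral gap at least $cr$.

**Proof** Put $\eta=\delta^3/16$. Choose a partition that minimizes the number of links between different parts minus $\eta$ times the number of node pairs in different parts. Comparison with the trivial partition shows that at most $\eta r^2/2$ links join different parts.

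Let $U$ be the union of the parts of size at most $\delta r/2$. Each node of $U$ has at least $\delta r/2$ links leaving its part, so $|U|\le\delta^2r/8$.

Suppose that $i\in U$. Moving $i$ to a large part $V_k$ cannot lower the objective, so $i$ has at most $|U|+\eta|V_k|$ neighbors in $V_k$. There are at most $2/\delta$ large parts. Hence the degree of $i$ is at most $(1+2/\delta)|U|+\eta r<\delta r$, a contradiction. Thus $U$ is empty.

Splitting a part cannot lower the objective either. So each $X\subset V_k$ has at least $\eta|X||V_k\setminus X|$ links to $V_k\setminus X$. The edge expansion $\iota$ of $V_k$ is therefore at least $\eta\delta r/4$. Cheeger's inequality [15] bounds the gap below by $\iota^2/(2r)$. □

Call a link *internal* if its endpoints lie in the same part. Let $L_0$ be the Laplacian of the internal links. Let $P$ be the orthogonal projection onto vectors that are constant on each part, and put $Q=I-P$. Then
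$$crQ\preceq L_0\preceq rQ,\qquad QL^+Q\preceq (C/r)\,Q. \tag{3}$$
The second inequality follows from $L\succeq L_0$ and the identity $z'L^+z=\sup_x(2z'x-x'Lx)$ for $z\perp\mathbb 1$.

**Lemma 2** Assume A0) and A1). Every $J$ attained by a causal controller, link-local or not, satisfies
$$J\ge\operatorname{tr}L^+\ge\max\{1/2,\,1/\lambda\}. \tag{4}$$
A centralized controller attains $C(1+1/\lambda)$. In particular, $\operatorname{tr}L^+$ has order $1+1/\lambda$.

**Proof** If $x_1\sim N(0,L^+)$, the conditional covariance of $e_n$ given the seed and $y_1,\dots,y_{n-1}$ is $L^+/n$. This proves the first inequality. The second holds because all eigenvalues of $L$ are at most $r$.

The flows $v_n=n^{-1}H(L^+)^2H'y_n$ give $e_{n+1}\sim N(0,L^+/n)$. By (3) and the bound on the part sizes,
$$L^+_{ii}\le2(QL^+Q)_{ii}+2(PL^+P)_{ii}\le C(1+1/\lambda)/r.$$
This gives the centralized claim. □

### 2.2 A doubling algorithm

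Errors within a part are easy to correct. To correct the difference between two parts, the links joining them need large gains, which would deposit large amounts of noise at their endpoints. We therefore begin such a transfer at a tiny scale. The internal links spread it out, after which all links repeat their recent flows at twice the size.

For a random vector $Z$, write $\|Z\|=\sup_{|z|=1}(E(z'Z)^2)^{1/2}$.

**Leveling.** Hold the state fixed for $h$ steps. Then let each internal link move $1/r$ times the average of its $h$ measurements. This leaves $Pe$ unchanged. By (3), it replaces $\|Qe\|$ by at most $(1-c)\|Qe\|+(rh)^{-1/2}$.

Let $\mathrm{Lev}(h)$ consist of $s$ repetitions of this operation. We can choose constants $s$ and $B$, depending only on $\delta$, so that the following holds. If $\|Qe\|\le\alpha$ initially, then $\|Qe\|\le\alpha+B/\sqrt{rh}$ throughout, and at the end
$$\|Qe\|\le\alpha/10+B/\sqrt{rh}. \tag{5}$$

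**Gains between parts.** Let $m_{kl}$ be the number of links between $V_k$ and $V_l$. Choose a spanning tree $\mathcal T$ on the parts with maximum total weight $\sum m_{kl}$. Each tree edge $kl$ is a heaviest pair across the cut that it defines, so that cut has at most $p^2m_{kl}$ links. The Rayleigh quotient of the cut gives
$$m_{kl}\ge c\lambda r,\qquad kl\in\mathcal T. \tag{6}$$

Let $G$ be diagonal, with entry $1/m_{kl}$ on the links between $V_k$ and $V_l$ for $kl\in\mathcal T$, and zero elsewhere. Put $M=PH'GHP$. If $z$ equals $z_k$ on $V_k$, then $z'Mz=\sum_{kl\in\mathcal T}(z_k-z_l)^2$. Hence the positive eigenvalues $\mu_1,\dots,\mu_{p-1}$ of $M$ lie in $[c/r,C/r]$.

**Cycles.** Fix a parameter $K\ge10$ and an integer $\nu\ge1$. A cycle with parameter $\mu$, starting at time $n$, has three stages.

1. Run $\mathrm{Lev}(h)$ for $h=h_0,2h_0,4h_0,\dots$, where $h_0=\lfloor n/(sK)\rfloor$. Stop after the first $h\ge n$.
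2. Hold the state fixed for $n$ steps, and let $\bar y$ be the average measurement.
3. Run $\nu$ rounds. A round starting at time $t$ consists of a move followed by $\mathrm{Lev}(\lfloor t/(sK)\rfloor)$. The first move is $(2^\nu-1)^{-1}\mu^{-1}G\bar y$. In each later move, every link carries twice its net flow over the preceding round.

An *epoch* consists of the cycles with $\mu=\mu_1,\dots,\mu_{p-1}$. Epochs are repeated forever. If $p=1$, we repeat only stage 1.

**Initialization.** First use $v_n=y_n/\lambda_n$ for $1\le n\le r-1$, where the $\lambda_n$ are the positive eigenvalues of $L$. This removes the dependence of the error on $x_1$.

Next use $v_n=y_n/r$ for $T$ steps, and then move the state to its average over those steps, the quantity studied in [1]. Each link does so by moving its cumulative flow to the time average of that flow. Summing the recursion shows that the resulting error is $-L^+H'\bar\xi+O(1/T)$ in $L^2$, where $\bar\xi\sim N(0,I/T)$. So for large $T$, the first epoch starts at a large time $n$ with
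$$\|Pe\|^2\le2/(\lambda n),\qquad \|Qe\|^2\le C/(rn). \tag{7}$$

All these operations are linear and link-local, and all errors after initialization are centered Gaussian. Define
$$\Lambda(r,\lambda)=\frac1\lambda+\frac{\ln r}{\ln(2+\lambda\ln r)}.$$

**Theorem 1** Under A0) and A1), the parameters can be chosen so that
$$\max_i\,rn\,E(e_n^i)^2\le C\Lambda(r,\lambda)$$
for all large $n$ and all initial states. In particular, $J_*\le C\Lambda(r,\lambda)$.

**Proof** Take $K\ge K_0$, where $K_0$ is large and depends only on $\delta$. Put
$$b(t)=B\sqrt{2sK/(rt)},\qquad \Gamma=\big((4s+2)e^{\nu/K}\big)^p.$$
Stages 1 and 2 of a cycle starting at $n$ end by time $(4s+2)n$. Each round multiplies the time by at most $1+1/K$. So an epoch multiplies the time by at most $\Gamma$.

We prove two bounds together by induction:

- $\|Qe\|\le4b(n)$ whenever a cycle starts at time $n$;
- $\|Pe\|^2\le A\Gamma/(\lambda n)$ whenever an epoch starts at time $n$, where $A=A(\delta)$.

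Both hold initially by (7).

*Stages 1 and 2.* At the start, $\|Qe\|\le6B/\sqrt{rh_0}$. By (5), $\mathrm{Lev}(h)$ reduces a bound $6B/\sqrt{rh}$ to $1.6B/\sqrt{rh}$, which is less than $6B/\sqrt{2rh}$. Therefore $\|Qe_t\|\le Cb(t)$ throughout stage 1. During stage 2,
$$\|Qe\|\le2B/\sqrt{rn}. \tag{8}$$

*The part averages.* Internal flows do not affect $Pe$. The other links carry a total flow $\mu^{-1}G\bar y$ in stage 3. Thus the cycle replaces $Pe$ by
$$(I-M/\mu)Pe-\zeta,\qquad \zeta=\mu^{-1}\sum_{kl\in\mathcal T}\omega_{kl}\Big(\frac{\mathbb 1_{V_k}}{|V_k|}-\frac{\mathbb 1_{V_l}}{|V_l|}\Big). \tag{9}$$
Here $\omega_{kl}$ is the average of $HQe+\bar\xi$ over the links from $V_k$ to $V_l$, and $\bar\xi$ is the average noise in stage 2.

The first term of $\omega_{kl}$ has the form $w'Qe$, with $\sum_i|w_i|=2$ and $\max_i|w_i|\le r/m_{kl}$. Hence $|w|^2\le2r/m_{kl}$. By (6) and (8),
$$E\omega_{kl}^2\le\frac{C}{m_{kl}n}\le\frac{C}{\lambda rn},\qquad \|\zeta\|^2\le\frac{C}{\lambda n}.$$

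The matrices $I-M/\mu_k$ have bounded norms, and their product annihilates $Pe$. So an epoch starting at $n$ ends with $\|Pe\|^2\le A/(\lambda n)$. This renews the second induction bound.

During stage 3, $Pe$ is a deterministic convex combination of its initial and final values. Consequently, at every time $t$ in the epoch,
$$\|Pe_t\|^2\le C\Gamma^2/(\lambda t). \tag{10}$$
Up to the end of any cycle, this estimate uses the bound on $Qe$ only at the start of that cycle and of earlier ones.

*Stage 3.* Let $t_0$ be its starting time, and let round $j$ end at time $t_j$. Write $e^{(j)}$ for the error at $t_j$, before the next move. By (8), $\|Qe^{(0)}\|\le4b(t_0)$ if $K_0$ is large.

By (10) and $\lambda\ge r^{-2}$, the first move changes the error by at most
$$C2^{-\nu}r^2\big(\|e^{(0)}\|+n^{-1/2}\big)\le C2^{-\nu}r^3\Gamma/\sqrt n.$$
For large $K_0$ we have $\Gamma\le C2^{\nu/2}$. We may therefore fix $\nu=\lceil C\ln r\rceil$, independently of $K$, so that this change is at most $b(t_0)$.

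For $j\ge1$, the move in round $j+1$ produces the error $3e^{(j)}-2e^{(j-1)}$. Also $b(t_{j-1})\le1.05\,b(t_j)$, since $K\ge10$.

Suppose that $\|Qe^{(i)}\|\le4b(t_i)$ for all $i\le j$. After the next move, $\|Qe\|\le21b(t_j)$. Then (5) gives
$$\|Qe^{(j+1)}\|\le3.1\,b(t_j)\le4b(t_{j+1}).$$
This renews the first induction bound. It also shows that $\|Qe_t\|\le Cb(t)$ at all times.

*Choice of $K$.* Since $Pe$ is constant on sets of size at least $\delta r/2$, each of its coordinates has second moment at most $C\|Pe\|^2/r$. Therefore
$$\max_i rt\,E(e_t^i)^2\le C\big(K+\lambda^{-1}e^{C_1\ln r/K}\big) \tag{11}$$
for some $C_1=C_1(\delta)$.

Put $z=\lambda\ln r$ and $K=K_0+2C_1\ln r/\ln(2+z)$. The last term in (11) is then at most $\sqrt{2+z}/\lambda$. This is at most $2/\lambda$ if $z\le1$, and at most $C\ln r/\ln(2+z)$ if $z\ge1$. Finally, $K_0\le C\Lambda$ because $\lambda\le r$. □

## 3 Asymptotic optimality

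**Idea of the proof.** To correct the slowest mode, the links at a typical node must jointly know something about its amplitude. Their direct measurements contain only a fraction $2/r$ of the network's information about it. We show that, under (2), signalling multiplies this information by at most $R^{CJ}$, up to logarithmic factors, while time grows by a factor $R$. The correction is due when $R$ has order $\lambda J$. Hence $J\ln R$ must be at least of order $\ln r$.

### 3.1 A lower bound for all link-local controllers

For a collection $Y$ of continuous paths starting from zero at time $n$, let $D_t(Y)$ be the relative entropy of their law on $[n,t]$ with respect to product Wiener measure. If a random variable $Z$ is included, as in $D_t(Z,Y)$, the reference is the product of the law of $Z$ and Wiener measure. Thus $D_t(Z,Y)=I(Z;Y_{\le t})+D_t(Y)$, where $I$ denotes mutual information.

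We use three standard facts.

**F1)** [16, Chapter 7] Suppose that $dY=b\,dt+d\mathcal B$, where $\mathcal B$ is a Brownian motion in a filtration to which $b$ is adapted, and $E\int|b|^2dt<\infty$. If $\theta$ is measurable at time $n$, then
$$\frac{d}{dt}D_t(\theta,Y)=\frac12E\big|E[b_t\mid\theta,Y_{\le t}]\big|^2$$
for almost every $t$. The same formula holds with $\theta$ omitted.

**F2)** If $Ee^{Z^2/v}\le2$, then $\operatorname{Var}(E[Z\mid\mathcal G])\le Cv\,I(Z;\mathcal G)$ for every $\sigma$-field $\mathcal G$. This is the transportation lemma [17, Chapter 4], applied to the conditional laws of $Z$.

**F3)** [18] Suppose that the reference measure is a product, and let $Y_X$ denote the coordinates of $Y$ in a set $X$. If weights $\alpha_X\ge0$ satisfy $\sum_{X\ni a}\alpha_X\le q$ for every coordinate $a$, then $\sum_X\alpha_XD_t(Y_X)\le qD_t(Y)$. By conditioning on $Z$, the same holds for $D_t(Z,\cdot)$.

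The next lemma is the percolation comparison of [14], with time-dependent rates. We write $S+j$ for $S\cup\{j\}$.

**Lemma 3** Let $\rho_j(t)\ge0$ be piecewise constant on $[n,N]$. For each node set $S$, let $F_t(S)$ be absolutely continuous, with $F_n(S)=0$ and
$$\dot F_t(S)\le|S|\sum_{j\notin S}\rho_j(t)\big[F_t(S+j)-F_t(S)\big]+g_t(S). \tag{12}$$
Put $w_j=\int_n^N\rho_j\,dt$, $W=\sum_jw_j$ and $w_*=\max_jw_j$. There are random sets $S_t$ such that
$$\frac1r\sum_iF_N(\{i\})\le\int_n^NE\,g_t(S_t)\,dt,$$
and, for all $t$ and $i$,
$$E|S_t|\le e^W,\qquad E\big[|S_t|1_{\{i\in S_t\}}\big]\le q:=e^{3W}(1/r+2w_*).$$

**Proof** Start at time $N$ with one uniformly chosen node, and run time backward. Add each $j\notin S$ at rate $|S|\rho_j(t)$. The sum in (12) is the generator of this chain applied to $F_t$. So $\frac d{dt}EF_t(S_t)\le Eg_t(S_t)$, and integration gives the first claim.

Put $\rho=\sum_j\rho_j$. In backward time, the derivatives of $E|S|$ and $E|S|^2$ are at most $\rho E|S|$ and $3\rho E|S|^2$. The derivative of $E[|S|1_{\{i\in S\}}]$ is at most $\rho E[|S|1_{\{i\in S\}}]+2\rho_iE|S|^2$. Gronwall's inequality gives the remaining claims. □

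**Theorem 2** Under A0) and A1), every $J$ attained by a link-local controller satisfies $J\ge c\Lambda(r,\lambda)$.

**Proof** By (4), $J\ge1/2$ and $\lambda J\ge1$. If $\lambda>\delta r/2$, then $\Lambda\le C$ and we are done. Assume that $\lambda\le\delta r/2$.

Let $\phi$ be a unit eigenvector for $\lambda$, and let $d_i$ be the degree of node $i$. From $(d_i-\lambda)\phi_i=\sum_{j\sim i}\phi_j$, we obtain
$$\phi_i^2\le4/(\delta^2r). \tag{13}$$
Fix $n\ge n_0$, and put
$$R=\lceil20\lambda J\rceil,\qquad N=Rn,\qquad X=J\ln R.$$
We shall prove that $X\ge c\ln r$.

*Step 1. Conditioning on the past.* Take $x_1=\vartheta\phi$ with $\vartheta\sim N(0,1/\lambda)$. Let $\mathcal F$ be generated by the seed and $y_1,\dots,y_{n-1}$. Given $\mathcal F$, the variable $\theta=\vartheta-E[\vartheta\mid\mathcal F]$ has law $N(0,1/(\lambda n))$. Write
$$e_k^i=\theta\phi_i+u_k^i.$$
Given $\mathcal F$, locality makes $u_k^i$ a function of the measurements at times $n,\dots,k-1$ on the links at node $i$.

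For $n\le k\le N$, (13) and $R\le21\lambda J$ show that $\theta\phi_i$ has variance at most $CJ/(rk)$. Let $\bar v_k=C_2J/(rk)$, with $C_2=C_2(\delta)$ large, and put
$$\Xi_k^i=E\big[\exp((u_k^i)^2/\bar v_k)\mid\mathcal F\big].$$
By (2) and convexity, $r^{-1}\sum_iE\,\Xi_k^i\le2$.

Define the $\mathcal F$-measurable numbers $\sigma_i^2(k)=\bar v_k\log_2(2\Xi_k^i)$. Jensen's inequality gives
$$E\big[e^{(u_k^i)^2/\sigma_i^2(k)}\mid\mathcal F\big]\le2, \tag{14}$$
as well as
$$E\sum_i\sigma_i^2(k)\le2r\bar v_k,\qquad E\max_i\sigma_i^2(k)\le\bar v_k\log_2(4r).$$

Set $\rho_i(t)=C_3\sigma_i^2(\lfloor t\rfloor)$, where $C_3$ is a large absolute constant. Apply Markov's inequality three times. With positive probability, the past satisfies
$$W\le CX,\qquad w_*\le\frac{CX\ln r}{r},\qquad E[|e_N|^2\mid\mathcal F]\le\frac{10J}{N}, \tag{15}$$
in the notation of Lemma 3. Fix such a past. All probabilities below are conditional on it.

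*Step 2. The entropy functional.* Interpolate the measurements with independent Brownian bridges. Link $a=(i,j)$ then has a path $Y^a$ whose unit increments are its measurements. Its drift is
$$b_t^a=\theta(\phi_i-\phi_j)+u_t^i-u_t^j,\qquad u_t=u_{\lfloor t\rfloor}.$$
Let $Y_S$ be the paths of all links touching $S$, and write $Y_i$ for $Y_{\{i\}}$. Let $\mathcal G_S$ be generated by $\theta$ and by $Y_S$ up to time $t$. Define
$$F_t(S)=D_t(\theta,Y_S)-\sum_{i\in S}D_t(Y_i).$$
All terms are finite by F1). In particular, $F_N(\{i\})=I(\theta;Y_i)$.

Apply F1), and bound the sum over links touching $S$ by $\sum_{i\in S}\sum_{a\ni i}$. Orthogonality of conditional expectations gives
$$\dot F_t(S)\le\frac12\sum_{i\in S}\sum_{a\ni i}E\big(E[b_t^a\mid\mathcal G_S]-E[b_t^a\mid Y_{i,\le t}]\big)^2.$$
Orient $a$ from $i$ to $j$. Replacing the second conditional expectation by any other function of $Y_{i,\le t}$ can only increase the term. We use $u_t^i-Eu_t^j$. This cancels the node's own signal and yields
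$$\dot F_t(S)\le\sum_{i\in S}\gamma_i+|S|\sum_{j=1}^r\operatorname{Var}\big(E[u_t^j\mid\mathcal G_S]\big), \tag{16}$$
where
$$\gamma_i=\frac1{\lambda n}\sum_{j\sim i}(\phi_i-\phi_j)^2,\qquad \sum_i\gamma_i=\frac2n.$$

*Step 3. Closing the hierarchy.* For $j\in S$, the variance in (16) is at most $\rho_j$.

For each $j$, let $Z_j$ be $u_t^j$ rounded to the nearest multiple of $\sigma_j/\sqrt r$. Then $|Z_j|\le2|u_t^j|$. By (14), the integer $\sqrt rZ_j/\sigma_j$ has second moment at most $4r$, so $Z_j$ has entropy at most $C\ln r$. By F2) and the choice of $C_3$,
$$\operatorname{Var}\big(E[u_t^j\mid\mathcal G_S]\big)\le\rho_j\big(I(Z_j;\mathcal G_S)+1/r\big). \tag{17}$$

Let $Y_{S,j}$ be the paths of the links between $j$ and $S\setminus\{j\}$. In the next two displays, $j\notin S$ and all paths stop at time $t$. The collections $Y_S$ and $Y_j$ have exactly $Y_{S,j}$ in common. Since the reference measure is a product, the chain rule gives
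$$\begin{aligned}
I(Y_j;\mathcal G_S\mid Y_{S,j})
&=D_t(\theta,Y_{S+j})+D_t(Y_{S,j})-D_t(\theta,Y_S)-D_t(Y_j)\\
&=F_t(S+j)-F_t(S)+D_t(Y_{S,j}).
\end{aligned}$$
The variable $Z_j$ is a function of $Y_j$. Therefore
$$\begin{aligned}
I(Z_j;\mathcal G_S)&\le I(Z_j;Y_{S,j})+I(Y_j;\mathcal G_S\mid Y_{S,j})\\
&=F_t(S+j)-F_t(S)+D_t(Z_j,Y_{S,j}).
\end{aligned}$$
Together with (16) and (17), this proves (12) with
$$g_t(S)=\sum_{i\in S}\gamma_i+|S|\sum_{j\in S}\rho_j+|S|\sum_{j=1}^r\rho_j\Big(D_t(Z_j,Y_{S,j})+\frac1r\Big). \tag{18}$$

*Step 4. The information available at a node.* The link between $i$ and $j$ belongs to $Y_{S,j}$ only if $i\in S$. Apply F3) with the weights $|S|\Pr(S_t=S)$ from Lemma 3. This gives
$$\sum_S|S|\Pr(S_t=S)\,D_t(Z_j,Y_{S,j})\le qD_t(Z_j,Y_j).$$
By the entropy bound for $Z_j$ and by F1),
$$D_t(Z_j,Y_j)\le C\ln r+\frac12\sum_{a\ni j}\int_n^NE(b_s^a)^2ds\le C(\ln r+R+W+rw_*).$$
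The first two terms of (18) have integrated expectations at most $2qR$ and $qW$. The term containing $1/r$ contributes at most $We^W/r\le qW$. Hence
$$\bar I:=\frac1r\sum_iI(\theta;Y_i)\le Cq\big[R+W(\ln r+R+W+rw_*)\big].$$
Since $J\ge1/2$, we have $R\le e^{2X}$. Substituting (15), we obtain
$$\bar I\le Ce^{CX}\,\frac{\ln^2r}{r}. \tag{19}$$

*Step 5. The information required at a node.* The variable $-u_N^i$ is an estimate of $\theta\phi_i$ based on $Y_i$, and its error is $e_N^i$. The Gaussian rate–distortion bound gives
$$E(e_N^i)^2\ge\frac{\phi_i^2}{\lambda n}\,e^{-2I(\theta;Y_i)}.$$
Sum over $i$, and use (13) and (15):
$$\frac12\ge\frac{10\lambda J}{R}\ge1-2\sum_i\phi_i^2I(\theta;Y_i)\ge1-\frac{8\bar I}{\delta^2}.$$
Thus $\bar I\ge\delta^2/16$, and (19) gives $X\ge c\ln r-C$. Also $X\ge\frac12\ln20$. After decreasing $c$, we conclude that
$$J\ln\lceil20\lambda J\rceil\ge c\ln r. \tag{20}$$

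If $J\le\ln r$, the logarithm on the left is at most $C\ln(2+\lambda\ln r)$, so $J\ge c\ln r/\ln(2+\lambda\ln r)$. If $J>\ln r$, the same bound is immediate. Combining it with $J\ge1/\lambda$ proves the theorem. □

**Remark 1** The proofs of (4) and Theorem 2 use (2) only after averaging over Gaussian initial states. The lower bound therefore does not come from the uniformity in $x_1$.

### 3.2 The price of locality

We call $J_*/\operatorname{tr}L^+$ the *price of locality*. By Lemma 2, it equals the ratio of the link-local optimum to the centralized optimum under criterion (2), up to constant factors. Write $\asymp$ for equality up to factors depending only on $\delta$.

**Theorem 3** Under A0) and A1), $J_*\asymp\Lambda(r,\lambda)$, and
$$\frac{J_*}{\operatorname{tr}L^+}\asymp1+\frac{\lambda}{1+\lambda}\cdot\frac{\ln r}{\ln(2+\lambda\ln r)}. \tag{21}$$
The price is at most $C\ln r/\ln\ln r$, and it has this order when $\lambda\asymp1$.

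**Proof** Theorems 1 and 2 and Lemma 2 give both formulas. For $\lambda\le1$, the second term in (21) is at most $z/\ln(2+z)$ with $z=\lambda\ln r\le\ln r$, and this function increases with $z$. For $\lambda\ge1$, the term is at most $\ln r/\ln(2+\ln r)$. The last assertion follows by substitution. □

## 4 Examples

**Example 1** Suppose that the minimum degree $d$ is at least $(1/2+\varepsilon)r$. Fiedler's inequality $\lambda\ge2d-r+2$ [19] gives $\lambda\ge2\varepsilon r$. By (21), the price is bounded in terms of $\varepsilon$.

**Example 2** Join two cliques of size $r/2$ by a perfect matching. Every degree is $r/2$. The positive Laplacian eigenvalues are $2$, with multiplicity one, and $r/2$ and $r/2+2$, each with multiplicity $r/2-1$. Hence
$$\operatorname{tr}L^+\to\frac52,\qquad J_*\asymp\frac{\ln r}{\ln\ln r}.$$
The threshold $1/2$ in Example 1 is therefore sharp.

**Example 3** Join the same two cliques by any $m\ge1$ links. Then $\lambda\asymp m/r$. Formula (21) shows that the price is bounded when $m=O(r/\ln r)$, and also when $m\ge r^{1+\varepsilon}$ for fixed $\varepsilon>0$. It reaches its largest order between these regimes, at $m\asymp r$.

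For linear controllers, the conclusion of Example 2 also holds under the total mean-square criterion used in [1]. This criterion allows the error to be concentrated on a few nodes.

**Theorem 4** Assume A1), and take the graph of Example 2 with $r\ge16$. The infimum of
$$\sup_{x_1}\ \limsup_{n\to\infty}\ nE|e_n|^2$$
over linear link-local controllers has order $\ln r/\ln\ln r$.

**Proof** Theorem 1 gives the upper bound. Suppose that a linear controller has cost less than $J$. Use the prior and notation of Theorem 2. Here $\lambda=2$, $\phi_i^2=1/r$ and $\gamma_i=2/(rn)$.

By linearity, the mean-square error under this prior equals that for $x_1=\phi/\sqrt\lambda$. So $kE|e_k|^2\le J$ for all $k\ge n$, if $n$ is large. The posterior variance gives $\lambda J\ge1$.

All variables are jointly Gaussian. Conditional variances are therefore deterministic and no larger than unconditional ones. Condition on $\mathcal F$, and put
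$$F_t(S)=\lambda n\operatorname{Var}\big(E[\theta\mid Y_{S,\le t}]\big),\qquad \rho_j=2\operatorname{Var}(u_t^j).$$
Then $\sum_j\rho_j\le CJ/t$, so $W\le CX$.

The filtering equation [16, Chapter 8] gives
$$\dot F_t(S)=\lambda n\sum_{a\text{ touching }S}\operatorname{Cov}(\theta,b_t^a\mid Y_{S,\le t})^2.$$
The conditional covariance of $\theta$ and $u_t^j$ vanishes for $j\in S$. For $j\notin S$, the variable $u_t^j$ is a function of $Y_{S+j,\le t}$, so Cauchy–Schwarz gives
$$\lambda n\operatorname{Cov}(\theta,u_t^j\mid Y_{S,\le t})^2\le\operatorname{Var}(u_t^j)\big[F_t(S+j)-F_t(S)\big].$$
Thus (12) holds with $g_t(S)=2\sum_{i\in S}\gamma_i=4|S|/(rn)$. Lemma 3 yields $r^{-1}\sum_iF_N(\{i\})\le4Re^W/r$.

On the other hand, $E(e_N^i)^2\ge(1-F_N(\{i\}))/(r\lambda n)$. Summing over $i$ and averaging over the past gives
$$r^{-1}\sum_iF_N(\{i\})\ge1-\lambda J/R\ge1/2.$$
So (20) holds again, and $J\ge c\ln r/\ln\ln r$. □

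## 5 Conclusions

For dense networks with Gaussian link noise, we have determined the best sub-Gaussian accuracy of the physical state under link-local control, up to constants depending on the density. It depends on the graph only through its size and spectral gap. A linear doubling algorithm attains it, and nonlinearity, memory and shared randomness cannot improve its order.

We have not shown that the lower bound holds for nonlinear controllers judged only by mean-square error. The proof uses the tails in (2) to obtain (15) and (17), and a mean-square bound would permit rare large signals. It also remains open whether graphs outside A0) can have a larger price.

## References

[1] G. Yin, L. Y. Wang, Y. Sun, D. Casbeer, R. Holsapple, D. Kingston. Asymptotic optimality for consensus-type stochastic approximation algorithms using iterate averaging. *Journal of Control Theory and Applications*, 2013, 11(1): 1–9.

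[2] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992, 30(4): 838–855.

[3] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968, 6(1): 131–147.

[4] P. Barooah, J. P. Hespanha. Estimation on graphs from relative measurements. *IEEE Control Systems Magazine*, 2007, 27(4): 57–74.

[5] L. Xiao, S. Boyd, S. J. Kim. Distributed average consensus with least-mean-square deviation. *Journal of Parallel and Distributed Computing*, 2007, 67(1): 33–46.

[6] L. Gąsieniec, Ł. Kuszner, P. Spirakis, G. Stachowiak. Cooling noisy population protocols: vanishing-gain averaging and localisation under persistent errors. arXiv:2611.26266, 2026.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 2012, 57(9): 2235–2249.

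[8] E. Tegling, P. Mitra, H. Sandberg, B. Bamieh. On fundamental limitations of dynamic feedback control in regular large-scale networks. arXiv:1710.02880, 2017.

[9] G. Chen, D. Gündüz. The control plant as a communication channel: implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

[10] P. Grover, A. Sahai. Implicit and explicit communication in decentralized control. arXiv:1010.4854, 2010.

[11] S. Y. Park, A. Sahai. An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, fast dynamics. arXiv:1308.5044, 2013.

[12] J. P. M. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 1966, 12(2): 172–182.

[13] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probability and Mathematical Physics*, 2023, 4(2): 377–432.

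[14] D. Lacker, L. C. Yeung, F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.

[15] B. Mohar. Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B*, 1989, 47(3): 274–291.

[16] R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes I*. 2nd ed. Berlin: Springer, 2001.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford: Oxford University Press, 2013.

[18] M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 2010, 56(6): 2699–2713.

[19] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Mathematical Journal*, 1973, 23(2): 298–305.
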